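# Sequential bootstrap large deviations and integrals over genealogies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential parametric bootstrap simulates one observation from the maximum likelihood fit, refits, and repeats. In compact models with an exponentially integrable envelope and polynomial metric entropy, its limit is shown to have the large deviation rate of the Bayes posterior. The model need not be smooth or correct. No scheme that resamples once, using only the data and the fitted distribution, achieves this in all such models. In countable parameter spaces with positive densities, an explicit weight makes the agreement with the posterior exact. For Jukes–Cantor genealogies with bounded branch lengths, and terminal branches bounded away from zero, we obtain an exact replacement for Felsenstein's bootstrap Monte Carlo integration.

## 1 Sequential bootstrap deviations

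Consider observations $X_1,\dots,X_n$ in a sample space $\mathcal X$, and a family $\mathcal F$ of positive densities with respect to a measure $\mu$, no two giving the same distribution. Put $Y_i=X_i$ for $i\le n$. For $t=n,n+1,\dots$, let $f_t$ maximize

$$L_t(f)=\prod_{i=1}^t f(Y_i)$$

over $\mathcal F$, and draw $Y_{t+1}$ from $f_t$. Ties are broken by a measurable rule depending only on the function $L_t$. One replicate of the *sequential bootstrap* is the limit $f^*=\lim f_t$. We write $\mathbb P^*$ for probability given the data, and $Q_n$ for the law of $f^*$.

Our question is whether a bootstrap distribution can be proportional to the likelihood $L_n$. Felsenstein (1992) assumed this of Efron's (1979) bootstrap in order to integrate over genealogies. Newton (1993) showed that Efron's bootstrap reproduces large deviations of the *sampling* distribution, and left the justification of Felsenstein's integral open. His theorem was extended by Newton (1996) and by Trashorras and Wintenberger (2014), among others. In regular, correctly specified models, bootstrap and posterior distributions share a normal approximation (Newton and Raftery, 1994). For tree topologies they behave differently (Britton et al., 2007, Huang et al., 2021).

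The sequential scheme itself is known. It is a form of predictive resampling (Fong, Holmes and Walker, 2023, Holmes and Walker, 2023), and Shirvaikar, Walker and Holmes (2024) use it to attach probabilities to competing models. Fong and Yiu (2024) prove a Bernstein–von Mises theorem for a recursive version in regular models. To my knowledge, its relation to the posterior in the tails, or in general nonregular models, has not been determined.

We use the following condition.

**(A)** There are a measurable $w\ge1$ and a $\lambda>0$ with $\sup_{f\in\mathcal F}\int e^{\lambda w}f\,d\mu<\infty$. The family $\mathcal F$ is a compact metric space under

$$d(f,g)=\sup_x\frac{|\log f(x)-\log g(x)|}{w(x)},$$

and its covering numbers satisfy $\log N(\epsilon)=O(\epsilon^{-\alpha})$ for some $\alpha>0$.

Any compact subset, of whatever shape, of the interior of a minimal exponential family satisfies (A). So do some infinite-dimensional models, such as the densities on a cube whose logarithms lie in a closed Hölder ball.

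**Theorem 1** *Under (A), the limit $f^*$ exists $\mathbb P^*$-a.s. for every data set. Suppose that the data are independent with a law $P$, not necessarily in the model, such that $\int w\,dP<\infty$. Put*

$$I(f)=\max_{g\in\mathcal F}\int\log(g/f)\,dP .$$

*Then for almost every data sequence, and every nonempty open $B\subset\mathcal F$,*

$$Q_n(B)^{1/n}\to\exp\Big\{-\inf_{f\in B}I(f)\Big\}.$$

*The posterior $\Pi_n$ from any prior with full support has the same limits.*

The assertion about the posterior is standard (compare Ganesh and O'Connell, 1999). On a finite sample space there is a nonasymptotic version, covering every scale from $n^{-1/2}$ upward. Let $P_t$ be the vector of relative frequencies of $Y_1,\dots,Y_t$, and $\|\cdot\|$ the Euclidean norm.

**Theorem 2** *Let $\mathcal X$ be finite, and let $\mathcal F$ be any closed set of probability vectors with entries at least $\kappa>0$. There are $r$ and $C$, depending only on $\kappa$, such that for every $n\ge1$, every data set and every $f\in\mathcal F$,*

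$$\left|\log Q_n\Big\{g:\|g-f\|\le \frac r{\sqrt n}\Big\}-\log\frac{L_n(f)}{L_n(f_n)}\right|\le C\big(1+\sqrt n\,\|P_n-f\|\big).$$

When the model is correct, the right side is at most a constant times the square root of the absolute loglikelihood ratio, plus $O_P(1)$. The constants do not depend on the geometry of $\mathcal F$.

Both theorems come from one identity. Let $\ell_t=\log L_t$, and record the gains from refitting,

$$r_t=\ell_t(f_t)-\ell_t(f_{t-1})\ge0,\qquad R_T=\sum_{t=n+1}^T r_t .$$

Since $\ell_t(f_{t-1})=\ell_{t-1}(f_{t-1})+\log f_{t-1}(Y_t)$, the density of the simulated path telescopes:

$$\prod_{t=n+1}^T f_{t-1}(Y_t)=e^{-R_T}\,\frac{L_T(f_T)}{L_n(f_n)} .\tag{1}$$

The quantity $R_T$ is familiar as the regret of plug-in prediction (Dawid, 1984, Rissanen, 1986, Cesa-Bianchi and Lugosi, 2006). Here it measures the discrepancy between a bootstrap and a posterior. The theorems are proved in Section 4.

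## 2 Posteriors on discrete parameter spaces

We first show that resampling once is not enough. Call a scheme *one-step* if it returns a maximizer of $\int\log f\,d\tilde P$, where $\tilde P$ is a random probability measure whose law depends only on the data and the fitted distribution. This includes nonparametric and parametric bootstraps of any resample size, and likelihood bootstraps with nonnegative weights chosen without reference to the model.

**Proposition 1** *Fix a one-step scheme, with output law $\tilde Q_n$, and a constant $C>1$. There are a correctly specified Bernoulli model with at most three points, and a false value $\theta$ in it, for which*

$$C^{-1}\le\frac{\log\tilde Q_n(\theta)}{\log\Pi_n(\theta)}\le C$$

*fails infinitely often with positive probability. The prior here is uniform.*

To see this, let the true success probability be a small $\epsilon$, and compare the models $\{\epsilon,1-\epsilon\}$ and $\{\epsilon,1/2,2/3\}$. Both fits eventually equal $\epsilon$, and then $\tilde P$ has the same law in both. Selecting $2/3$ in the second model requires $\tilde P\{1\}>1/2$, which forces the choice $1-\epsilon$ in the first. Thus $\tilde Q_n(2/3)\le\tilde Q_n(1-\epsilon)$. But the posterior exponent of $2/3$ is at most $\log3$, while that of $1-\epsilon$ is $(1-2\epsilon)\log\{(1-\epsilon)/\epsilon\}$. Choosing $\epsilon$ to make the latter exceed $C^2\log3$ proves the proposition.

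Now let $\{f_\theta:\theta\in\Theta\}$ be any countable family of positive densities with distinct distributions. Condition (A) is not needed. Take prior weights $p(\theta)>0$ with $\sum_\theta p(\theta)L_n(\theta)<\infty$. Run the sequential bootstrap with $pL_t$ in place of $L_t$, both in choosing the fit $\theta_t$ and in defining $r_t$. For finite $\Theta$ and constant $p$, this is the scheme of Section 1. Write $K(f,g)=\int f\log(f/g)\,d\mu$.

**Theorem 3** *(i) With $\mathbb P^*$-probability one, $\theta_t$ is eventually equal to some $\theta^*$, so that $R=\lim R_T$ is finite. For every $\theta$,*

$$\mathbb E^*\big[e^R;\ \theta^*=\theta\big]=\frac{p(\theta)L_n(\theta)}{p(\theta_n)L_n(\theta_n)} .\tag{2}$$

*(ii) Suppose that $\Theta$ is finite, that the data are independent with a law $P$ having a positive density, and that all $\log(f_\sigma/f_\tau)$ are square integrable under $P$ and under each $f_\theta$. Then for every $\theta$,*

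$$\log\{Q_n(\theta)/\Pi_n(\theta)\}=O_P(1).$$

*If the numbers $K(f_\theta,f_\sigma)$, $\sigma\in\Theta$, are distinct, this logarithm is bounded uniformly over all $n$ and all data sets.*

Part (ii) says that exponentially small posterior probabilities are matched up to bounded factors, with no weighting. Part (i) says that replicates weighted by $e^R$ follow the posterior exactly. Summing (2) gives the marginal likelihood,

$$\sum_\theta p(\theta)L_n(\theta)=p(\theta_n)L_n(\theta_n)\,\mathbb E^*e^R .$$

The Gumbel-max identity also expresses a sum through random maxima, but it uses an independent perturbation for every $\theta$ (see Hazan and Jaakkola, 2012). Formula (2) uses only simulation from the model and ordinary refitting. By (1), stopping at time $T$ multiplies the right side of (2) by the probability that $\theta_T=\theta$ when the added observations are drawn from $f_\theta$.

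## 3 An application to genealogies

A genealogy $G=(\theta,u)$ of $k\ge3$ sequences has two parts. The history $\theta$ records which pair of lineages joins at each of $m=k-1$ steps. The vector $u=(u_1,\dots,u_m)$ gives the waiting times to successive joins, going back from the present. We restrict $u$ to the box

$$U=[a,b]\times[0,b]^{m-1},\qquad 0<a<b<\infty,$$

and call $G$ *regular* if $u$ is interior to $U$. Sites evolve independently under the Jukes–Cantor model, and $f_G$ is the distribution of the $4^k$ site patterns. Because $a>0$, the pattern probabilities are bounded below, so Theorems 1 and 2 apply. Let $J(G)$ be the Fisher information for $u$ in one site.

The likelihood of an effective population size is an integral $\int L_n(G)p(G)\,dG$. Here $p$ is a coalescent density, restricted in our case to the box, and $dG$ sums over histories and integrates over $U$. Felsenstein (1992) approximated such integrals, up to a constant, by averaging $p$ over fits to resampled sites.

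The proportionality behind that approximation can fail by an exponential factor. For fixed histories, the difference $K(f_G,f_{G'})-K(f_{G'},f_G)$ is real analytic in the positive waiting times. It tends to infinity as the first waiting time of $G'$ tends to zero, so it is nonzero almost everywhere. Choose a regular pair with $K(f_{G'},f_G)<K(f_G,f_{G'})$, and let $G$ generate the data. By Stirling's formula, the resampled frequencies fall near $f_{G'}$ with probability at least $\exp\{-nK(f_{G'},f_G)-o(n)\}$, and the fit is then near $f_{G'}$ too. The normalized likelihood of a small neighborhood of $f_{G'}$ has an exponent close to the larger number $K(f_G,f_{G'})$.

For the sequential bootstrap there is an exact formula.

**Theorem 4** *In the model above, fix any data set of $n\ge1$ sites. With $\mathbb P^*$-probability one, $f^*=f_{G^*}$ for a unique regular genealogy $G^*$, and the limit*

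$$\omega=\det J(G^*)^{-1/2}\lim_{T\to\infty}\Big(\frac{2\pi}{T}\Big)^{m/2}e^{R_T}$$

*exists in $(0,\infty)$. For every measurable $p\ge0$,*

$$\int L_n(G)\,p(G)\,dG=L_n(f_n)\ \mathbb E^*\big[\,\omega\,p(G^*)\big].\tag{3}$$

Neither $G^*$ nor $\omega$ involves $p$, so one set of replicates estimates the whole likelihood curve for population size without bias. The replicates have no waiting times of length zero, even when the original fit does. By Theorem 1, their unweighted probability for each history has the same exponential rate as its posterior probability under a positive prior density.

Formula (3) concerns the limit of the scheme, with exact maximization at each step. We make no claim about the variance of $\omega$ or the computing cost.

## 4 Proofs of the theorems

Put $\Delta(f)=\ell_n(f_n)-\ell_n(f)\ge0$. Under $\mathbb P_f$ the observations $Y_{n+1},Y_{n+2},\dots$ are independent with density $f$, and the fits $f_t$ are computed from them as before. Constants $c$ and $C$ may change from line to line.

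Identity (1) has two immediate consequences:

$$\prod_{i=n+1}^T\frac{f_T(Y_i)}{f_{i-1}(Y_i)}\ge e^{\Delta(f_T)}\ge1,\tag{4}$$

and, for every $f\in\mathcal F$ and every event $A$ determined by time $T$,

$$\mathbb P^*(A)\ge e^{-\Delta(f)}\,\mathbb E_f\big[e^{-R_T};A\big].\tag{5}$$

To use (5) we bound the regret by a leave-one-out argument. Let $\bar P_j$ be the empirical measure of $Y_{n+1},\dots,Y_{n+j}$, and let $\nu_j=\bar P_j-f\mu$.

**Lemma 1** *Under (A),*

$$\mathbb E_fR_T\le K(f,f_n)+\sum_{j=1}^{T-n}\mathbb E_f\int\log(f_{n+j}/f)\,d\nu_j .$$

*Proof.* Let $t=n+j$. Since $\ell_{t-1}(f_t)\le\ell_{t-1}(f_{t-1})$,

$$r_t\le\log(f_t/f)(Y_t)-\log(f_{t-1}/f)(Y_t).$$

The fit $f_t$ is symmetric in the $j$ added observations, so the first term has the same mean as $\int\log(f_t/f)\,d\bar P_j$. In the second term, $Y_t$ is independent of $f_{t-1}$. Hence

$$\mathbb E_fr_t\le\mathbb E_f\int\log(f_t/f)\,d\nu_j-\mathbb E_fK(f,f_t)+\mathbb E_fK(f,f_{t-1}).$$

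Sum over $t$. ∎

### Proof of Theorem 1

Let $h$ be the Hellinger metric, $h^2(f,g)=1-\int\sqrt{fg}\,d\mu$. By convexity and (A),

$$\int(e^{\epsilon w}-1)f\,d\mu\le C\epsilon\qquad(f\in\mathcal F,\ 0\le\epsilon\le\lambda).\tag{6}$$

Thus $h$ is continuous with respect to $d$. By compactness, the two metrics are uniformly equivalent on $\mathcal F$.

*Convergence.* We adapt the usual Hellinger bracketing argument for maximum likelihood (see van de Geer, 2000). Put $\gamma=\alpha/(1+\alpha)$ and $\epsilon_t=\lambda t^{\gamma-1}$. Choose an $\epsilon_t$-net $\mathcal N_t\subset\mathcal F$ with $\log|\mathcal N_t|\le Ct^\gamma$. For $g\in\mathcal N_t$ set

$$\bar g=ge^{\epsilon_tw},\qquad a_i=\int\sqrt{\bar gf_{i-1}}\,d\mu,\qquad M_g=\prod_{i=n+1}^t\frac1{a_i}\sqrt{\frac{\bar g(Y_i)}{f_{i-1}(Y_i)}} .$$

Successive conditioning gives $\mathbb E^*M_g=1$.

If $d(g,f_t)\le\epsilon_t$, then $f_t\le\bar g\le f_te^{2\epsilon_tw}$. In that case the product of the square roots is at least one, by (4). Also, (6) and the inequality $\sqrt{f_tf_{i-1}}\le(f_t+f_{i-1})/2$ give $a_i\le1-h^2(f_t,f_{i-1})+C\epsilon_t$. Therefore $M_g\ge\exp(S_t-Ct^\gamma)$, where

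$$S_t=\sum_{i=n+1}^th^2(f_t,f_{i-1}).$$

Summing over the net yields $\mathbb E^*e^{S_t}\le e^{Ct^\gamma}$, with $C$ independent of $n$ and the data.

Fix $\eta>0$ and let $T\ge2n$ be large in terms of $\eta$. By Markov's inequality, the event

$$S_t\le\eta T^{1-\gamma}t^\gamma\quad\text{for all }t\ge T$$

fails with probability at most $\sum_{t\ge T}\exp(-\eta T^{1-\gamma}t^\gamma/2)\le e^{-\eta T/3}$. On this event, take $T\le t\le t'\le2t$. Apply the triangle inequality through $f_{i-1}$, and take the root mean square over $n<i\le t$. This gives

$$h(f_t,f_{t'})\le\frac{\sqrt{S_t}+\sqrt{S_{t'}}}{\sqrt{t-n}}\le C\sqrt\eta\,(T/t)^{(1-\gamma)/2}.$$

Summing along $T,2T,4T,\dots$ shows that $(f_t)$ is Cauchy and that $h(f_T,f^*)\le C\sqrt\eta$. Since $T$ can be arbitrarily large, $f^*$ exists almost surely. Moreover, for each $\delta>0$ there are $c_\delta>0$ and $T_\delta$ such that

$$\mathbb P^*\{d(f_T,f^*)>\delta\}\le e^{-c_\delta T},\qquad T\ge\max(2n,T_\delta).\tag{7}$$

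*The data.* Apply the strong law to $w$ and to the loglikelihood ratios on a sequence of finite nets. Almost surely, $\Delta/n\to I$ uniformly on $\mathcal F$, and $I$ is continuous. Fix such a data sequence. The posterior has density proportional to $e^{-\Delta}$ with respect to the prior, and $\min I=0$. The assertion about $\Pi_n$ follows.

*Upper bound.* Let $T=Mn$ for an integer $M\ge2$. For $g\in\mathcal N_T$, the product $\prod_{i=n+1}^T\bar g(Y_i)/f_{i-1}(Y_i)$ has mean $(\int\bar g\,d\mu)^{T-n}\le e^{CT^\gamma}$. By (4), one of these products is at least $e^{\Delta(f_T)}$. Hence $\mathbb E^*e^{\Delta(f_T)}\le e^{CT^\gamma}$. If $B^\delta$ is the closed $\delta$-neighborhood of $B$, then for large $n$,

$$Q_n(B)\le\exp\Big\{CT^\gamma-\inf_{B^\delta}\Delta\Big\}+e^{-c_\delta Mn}.$$

Take $n$th roots, and let $n\to\infty$, $M\to\infty$ and $\delta\to0$, in that order.

*Lower bound.* Fix $f\in B$ and $\delta>0$ such that $B$ contains the closed ball of radius $2\delta$ about $f$. Finite nets and the $L^1$ law of large numbers give

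$$\mathbb E_f\sup_{g\in\mathcal F}\Big|\int\log(g/f)\,d\nu_j\Big|\to0\qquad(j\to\infty).\tag{8}$$

Since $K$ is bounded on $\mathcal F\times\mathcal F$, Lemma 1 shows that $\mathbb E_fR_T=o(n)$ for $T=Mn$.

The inequality $\ell_T(f_T)\ge\ell_T(f)$ implies $(T-n)\int\log(f/f_T)\,d\bar P_{T-n}\le\Delta(f)$. Together with (8), this gives

$$2h^2(f,f_T)\le K(f,f_T)\le\frac{I(f)}{M-1}+o_{\mathbb P_f}(1).$$

For $M$ large, therefore, $d(f,f_T)\le\delta$ with $\mathbb P_f$-probability tending to one. By (5) and (7),

$$Q_n(B)\ge e^{-nI(f)-o(n)}-e^{-c_\delta Mn}.$$

Choose $M$ also to satisfy $c_\delta M>I(f)$, and then optimize over $f\in B$. ∎

### Proof of Theorem 2

Condition (A) holds with $w=1$. All constants in this proof depend only on $\kappa$, since $|\mathcal X|\le1/\kappa$. For a probability vector $v$ and $f\in\mathcal F$,

$$\tfrac12\|v-f\|^2\le K(v,f)\le\kappa^{-1}\|v-f\|^2 .$$

The fit $f_t$ minimizes $K(P_t,\cdot)$, and $\ell_t(f)-\ell_t(g)=t\langle P_t-f,\log(f/g)\rangle+tK(f,g)$. So for $f,g\in\mathcal F$,

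$$\|f_t-f\|\le C\|P_t-f\|,\qquad|\ell_t(f)-\ell_t(g)|\le Ct\|f-g\|\big(\|P_t-f\|+\|f-g\|\big).\tag{9}$$

*Movement after time $T$.* Let $V_t=tK(P_t,f_t)$ and $\phi(z)=z\log z$, so that

$$V_t=\sum_x\phi(tP_t(x))-\phi(t)-\ell_t(f_t).$$

If $Y_{t+1}=x$, then monotonicity of $\phi'$ and the inequality $r_{t+1}\ge0$ give

$$V_{t+1}-V_t\le\log\frac{P_t(x)+1/t}{f_t(x)} .$$

The conditional mean of $e^{(V_{t+1}-V_t)/2}$ under $\mathbb P^*$ is therefore at most

$$\sum_x\sqrt{f_t(x)\{P_t(x)+1/t\}}=1+\frac{|\mathcal X|}{2t}-\frac12\sum_x\Big(\sqrt{f_t(x)}-\sqrt{P_t(x)+1/t}\Big)^2\le1+\frac{C-cV_t}t .$$

With $C'=\sup_{z\ge0}e^{z/2}(C+1-cz)<\infty$, we get $\mathbb E^*e^{V_{t+1}/2}\le(1-1/t)\,\mathbb E^*e^{V_t/2}+C'/t$. By induction,

$$\mathbb E^*e^{V_t/2}\le\max(e^{V_n/2},C')\qquad(t\ge n).\tag{10}$$

In particular, for $q\ge1$, the $L^q$ norm of $\|P_t-f_t\|$ is at most $C\sqrt{(V_n+q)/t}$.

Now write

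$$P_{t+1}-P_t=\frac{\delta_{Y_{t+1}}-f_t}{t+1}+\frac{f_t-P_t}{t+1}$$

and sum over $t\ge T$. The first terms are martingale differences, and by Azuma's inequality their sum has $L^q$ norm at most $C\sqrt{q/T}$. The second terms are absolutely summable, with total $L^q$ norm at most $C\sqrt{(V_n+q)/T}$. Thus $P_t$ converges almost surely, and

$$\sum_t\|P_t-f_t\|/t<\infty ,\tag{11}$$

which forces its limit to be $f^*$. Markov's inequality for the $q$th moment gives

$$\mathbb P^*\Big\{\|f^*-P_T\|>C\sqrt{(V_n+q)/T}\Big\}\le e^{-q}\qquad(q\ge1,\ T\ge n).\tag{12}$$

Fix $f$, and put $D=1+\sqrt n\|P_n-f\|$ and $T=\lceil nD^2\rceil$. Note that $V_n+\Delta(f)=nK(P_n,f)\le CD^2$.

*Lower bound.* We have $\mathbb E_f\|\nu_j\|^2\le1/j$ and $\mathbb E_f\|P_{n+j}-f\|^2\le(nD^2+j)/(n+j)^2$. Lemma 1, (9) and the Cauchy–Schwarz inequality yield

$$\mathbb E_fR_T\le C+C\sum_{j=1}^{T-n}\frac{D\sqrt n+\sqrt j}{\sqrt j\,(n+j)}\le CD .$$

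Also $\mathbb E_f\|P_T-f\|^2\le2/T$. So with $\mathbb P_f$-probability at least $1/2$, both $R_T\le CD$ and $\|P_T-f\|^2\le8/T$. By (5),

$$\mathbb P^*\{\|P_T-f\|^2\le8/T\}\ge\tfrac12e^{-\Delta(f)-CD}.$$

On this event $V_T\le8/\kappa$. Apply (12) with $q=1$, regarding $Y_1,\dots,Y_T$ as the data. With conditional probability at least $1-e^{-1}$, we have $\|f^*-f\|\le r/\sqrt T\le r/\sqrt n$ for a suitable $r=r(\kappa)$. This fixes $r$ and proves the lower bound.

*Upper bound.* Apply (12) with $q=\Delta(f)+1$. Outside an event of probability at most $e^{-\Delta(f)}$, the inequality $\|f^*-f\|\le r/\sqrt n$ implies that $P_T$, and hence $f_T$, lies within $C/\sqrt n$ of $f$.

The part of $\mathcal F$ in that ball has a $T^{-1/2}$-net $\mathcal N$ with at most $(CD)^{|\mathcal X|}\le e^{CD}$ points. For the $g\in\mathcal N$ nearest to $f_T$, (9) gives

$$\ell_T(f_T)-\ell_T(g)\le CD,\qquad\ell_n(g)-\ell_n(f)\le CD .$$

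By (1), each such path $(Y_{n+1},\dots,Y_T)$ has $\mathbb P^*$-probability at most

$$e^{-\Delta(f)+CD}\sum_{g\in\mathcal N}\prod_{t=n+1}^Tg(Y_t).$$

Summing over paths, and adding the exceptional event, gives the bound $e^{-\Delta(f)+CD}$. ∎

### Proof of Theorem 3

(i) The sum $\sum_\theta p(\theta)L_t(\theta)$ has a finite integral over the added observations. It is therefore finite almost surely, and $\theta_t$ exists. Write $\mathbb P_\theta$ for $\mathbb P_{f_\theta}$. By (1), the density of $\mathbb P^*$ up to time $T$ is

$$e^{-R_T}\frac{\Pi_n(\theta_T)}{\Pi_n(\theta_n)}\prod_{t=n+1}^Tf_{\theta_T}(Y_t).\tag{13}$$

Hence $\mathbb P^*\le\mathbb B/\Pi_n(\theta_n)$, where $\mathbb B=\sum_\theta\Pi_n(\theta)\mathbb P_\theta$. This holds for events determined in finite time, and so for all events.

The countably many measures $\mathbb P_\theta$ are mutually singular. By martingale convergence, the posterior probability of $\theta$ given $Y_1,\dots,Y_t$ tends to one $\mathbb P_\theta$-a.s. (Doob, 1949). Thus $\theta_t=\theta$ eventually, $\mathbb P_\theta$-a.s. The domination above shows that $\theta_t$ is eventually constant under $\mathbb P^*$ as well.

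On the event that $\theta_t=\theta$ for $T\le t\le T'$, we have $R_{T'}=R_T$. Apply (13) at time $T'$, and let $T'\to\infty$ and then $T\to\infty$. We obtain

$$d\mathbb P^*=e^{-R}\,\frac{\Pi_n(\theta)}{\Pi_n(\theta_n)}\,d\mathbb P_\theta\qquad\text{on }\{\theta^*=\theta\}.\tag{14}$$

This event has $\mathbb P_\theta$-probability one, and (2) follows.

(ii) By (14), $Q_n(\theta)/\Pi_n(\theta)=\mathbb E_\theta e^{-R}/\Pi_n(\theta_n)$. Since $1/|\Theta|\le\Pi_n(\theta_n)\le1$, it remains to bound $\mathbb E_\theta e^{-R}$ from below.

For a pair $\sigma\ne\tau$, let $W_t=\log\{p(\tau)L_t(\tau)\}-\log\{p(\sigma)L_t(\sigma)\}$. Under $\mathbb P_\theta$ this is a random walk with steps $\xi_t$ of mean $K(f_\theta,f_\sigma)-K(f_\theta,f_\tau)$. If the fit changes from $\sigma$ to $\tau$ at time $t$, then $W_{t-1}\le0\le W_t$, and so

$$r_t\le|\xi_t|\,1\{|W_{t-1}|\le|\xi_t|\}.$$

A walk with nonzero drift is transient. By the strong Markov property, its expected number of visits to $[-x,x]$ is at most $C(1+x)$, from any starting point. So if $R'$ is the contribution to $R$ from pairs with nonzero drift, square integrability of the steps gives $\mathbb E_\theta R'\le C_0$ for all data. When the divergences are distinct, $R=R'$, and Jensen's inequality completes the proof.

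In general, fix $\epsilon>0$. No log ratio is constant under $P$. By the central limit theorem, there are $\delta>0$ and $C$ such that, for large $n$, the data satisfy

$$\delta\sqrt n\le|W_n|\le Cn\quad\text{for all pairs}$$

with probability at least $1-\epsilon$. Consider such data.

By the strong law there is an $M$ such that $\theta_t=\theta$ for all $t\ge Mn$, with $\mathbb P_\theta$-probability tending to one uniformly over these data. By Donsker's theorem, all the walks with zero drift move less than $\delta\sqrt n$ during $[n,Mn]$ with probability at least some $c>0$, for large $n$. When both events occur, $R=R'$. Hence $\mathbb P_\theta(R\le4C_0/c)\ge c/2$ for large $n$, which bounds $\mathbb E_\theta e^{-R}$ away from zero. For each fixed $n$ it is positive, by (i). ∎

### Proof of Theorem 4

*Identification.* Let $\tau_{ij}$ be the time at which the lineages of sequences $i$ and $j$ join. They differ at a site with probability $\frac34(1-e^{-8\tau_{ij}/3})$. So $\tau_{ij}$ is a smooth function of $f_G$, and is Lipschitz on $\mathcal F$.

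The time of the $l$th join is the least $x$ for which the graph with edges $\{ij:\tau_{ij}\le x\}$ has at most $k-l$ components. This is a Lipschitz function of the $\tau_{ij}$. Thus, whatever the two histories,

$$\|u-u'\|\le C\|f_G-f_{G'}\| .\tag{15}$$

When $G$ is regular, the same graphs determine its history, so $f_G$ determines $G$. By compactness, all members of $\mathcal F$ near $f_G$ then have that history. Within one history, $u$ is a linear function of the $\tau_{ij}$. The map $u\mapsto f_G$ therefore has a smooth left inverse, and $J(G)$ is positive definite.

*The limit is regular.* Let $t$ be large. Move the waiting times of $f_t$ into the interior of $U$ by a suitable constant multiple of $t^{-1/2}$. By (15), this produces an $f\in\mathcal F$ with $\|f-f_t\|\le C/\sqrt t$ such that every member of $\mathcal F$ within $r/\sqrt t$ of $f$ is regular. Also $t\|P_t-f\|^2\le C(1+V_t)$. Theorem 2, with $Y_1,\dots,Y_t$ as data, gives

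$$\mathbb P^*(f^*\text{ is regular}\mid Y_1,\dots,Y_t)\ge e^{-C(1+V_t)}.$$

By (10) and Fatou's lemma, $\liminf V_t<\infty$ almost surely. By Lévy's zero–one law, the left side converges to the indicator that $f^*$ is regular. That indicator must be one.

*The weight converges.* We work under $\mathbb P^*$, or under $\mathbb P_G=\mathbb P_{f_G}$ for a regular $G$. In either case $P_t$ and $f_t$ converge almost surely to a regular $f_{G^*}$, and (11) holds. Under $\mathbb P_G$ we have $G^*=G$, and these facts follow from (9), the strong law, and $\mathbb E_G\|P_t-f_G\|=O(t^{-1/2})$. The same estimate gives $\sum_t\|f_t-f_G\|/t<\infty$, $\mathbb P_G$-a.s.

Along such a path the fitted history is eventually constant, and the fitted waiting times $u^{(t)}$ are interior. On a fixed neighborhood of their limit, $\ell_t/t$ is eventually uniformly strongly concave, with bounded third derivatives. Let $J_{t-1}$ be the information at $u^{(t-1)}$, and $s_t$ the score of $Y_t$ there. At $u^{(t-1)}$ the gradient of $\ell_t$ is $s_t$, and its Hessian is

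$$-t\big\{J_{t-1}+O(\|P_{t-1}-f_{t-1}\|+1/t)\big\}.$$

Hence $u^{(t)}-u^{(t-1)}=O(1/t)$, and Taylor's formula gives

$$r_t=\frac{\chi_t}{2t}+O\Big(\frac1{t^2}+\frac{\|P_{t-1}-f_{t-1}\|}t\Big),\qquad\chi_t=s_t^{\mathsf T}J_{t-1}^{-1}s_t .$$

Set $\chi_t=m$ whenever $f_{t-1}$ is not regular. The remainders are summable by (11).

The conditional mean of $\chi_t$ is $m$ under $\mathbb P^*$, and $m+O(\|f_{t-1}-f_G\|)$ under $\mathbb P_G$. Its conditional variance is bounded along the path. A square integrable martingale converges almost surely where the sum of its conditional variances is finite, so $\sum_t(\chi_t-m)/t$ converges. Therefore $R_T-(m/2)\log T$ has a finite limit, and $0<\omega<\infty$ under each of these laws.

*The identity.* Put $Z_t=\int L_t(G)\,dG$ and $\mathbb B=Z_n^{-1}\int L_n(G)\,\mathbb P_G\,dG$. By (1), the density of $\mathbb B$ with respect to $\mathbb P^*$ up to time $T$ is

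$$\Lambda_T=\frac{L_n(f_n)}{Z_n}\;e^{R_T}\,\frac{Z_T}{L_T(f_T)} .$$

Along the paths just considered, $\ell_T/T$ converges uniformly, with its derivatives, on each copy of $U$. The limit has a unique maximum, at the interior point $G^*$, with Hessian $-J(G^*)$. Laplace's method gives

$$Z_T/L_T(f_T)\sim(2\pi/T)^{m/2}\det J(G^*)^{-1/2}.$$

Thus $\Lambda_T\to\Lambda=L_n(f_n)\,\omega/Z_n<\infty$ almost surely under both $\mathbb P^*$ and $\mathbb B$.

For any likelihood ratio martingale, with $\Lambda=\limsup\Lambda_T$, one has $\mathbb B(A)=\mathbb E^*[\Lambda;A]+\mathbb B(A\cap\{\Lambda=\infty\})$ (Durrett, 2019, Section 4.3). Here the last term vanishes. Under $\mathbb B$ the genealogy $G^*$ has density $L_n/Z_n$, so

$$\frac1{Z_n}\int L_n(G)p(G)\,dG=\mathbb E^*[\Lambda\,p(G^*)].$$

Multiplying by $Z_n$ gives (3). ∎

## References

Britton, T., Svennblad, B., Erixon, P. and Oxelman, B. (2007). Bayesian support is larger than bootstrap support in phylogenetic inference: a mathematical argument, *Mathematical Medicine and Biology* **24**: 401–411.

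Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*, Cambridge University Press.

Dawid, A. P. (1984). Statistical theory: the prequential approach, *J. Roy. Statist. Soc. A* **147**: 278–292.

Doob, J. L. (1949). Application of the theory of martingales, in *Le Calcul des Probabilités et ses Applications*, CNRS, Paris, 23–27.

Durrett, R. (2019). *Probability: Theory and Examples*, 5th edn, Cambridge University Press.

Efron, B. (1979). Bootstrap methods: another look at the jackknife, *Annals of Statistics* **7**: 1–26.

Felsenstein, J. (1992). Estimating effective population size from samples of sequences: a bootstrap Monte Carlo integration method, *Genetical Research* **60**: 209–220.

Fong, E., Holmes, C. and Walker, S. G. (2023). Martingale posterior distributions, *J. Roy. Statist. Soc. B* **85**: 1357–1391.

Fong, E. and Yiu, A. (2024). Asymptotics for parametric martingale posteriors, arXiv preprint.

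Ganesh, A. and O'Connell, N. (1999). An inverse of Sanov's theorem, *Statist. Probab. Letters* **42**: 201–206.

Hazan, T. and Jaakkola, T. (2012). On the partition function and random maximum a-posteriori perturbations, *Proceedings of the 29th International Conference on Machine Learning*.

Holmes, C. C. and Walker, S. G. (2023). Statistical inference with exchangeability and martingales, *Phil. Trans. Roy. Soc. A* **381**: 20220143.

Huang, J., Liu, Y., Zhu, T. and Yang, Z. (2021). The asymptotic behavior of bootstrap support values in molecular phylogenetics, *Systematic Biology* **70**: 774–785.

Newton, M. A. (1993). A note on bootstrap large deviations and discrete parameter spaces, *Technical Report 904*, Department of Statistics, University of Wisconsin, Madison.

Newton, M. A. (1996). Bootstrapping phylogenies: large deviations and dispersion effects, *Biometrika* **83**: 315–328.

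Newton, M. A. and Raftery, A. E. (1994). Approximate Bayesian inference with the weighted likelihood bootstrap, *J. Roy. Statist. Soc. B* **56**: 3–48.

Rissanen, J. (1986). Stochastic complexity and modeling, *Annals of Statistics* **14**: 1080–1100.

Shirvaikar, V., Walker, S. G. and Holmes, C. (2024). A general framework for probabilistic model uncertainty, arXiv preprint.

Trashorras, J. and Wintenberger, O. (2014). Large deviations for bootstrapped empirical measures, *Bernoulli* **20**: 1845–1878.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*, Cambridge University Press.
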